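\documentclass[draftclsnofoot, onecolumn, a4paper]{IEEEtran}
\usepackage{amsfonts, amsmath, amsthm, amssymb, mathrsfs}

\def\fR{{\mathfrak R}}
\def\IE{{\mathbb E}}
\def\IZ{{\mathbb Z}}
\def\cH{{\mathcal H}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\sA{{\mathscr A}}
\def\sX{{\mathscr X}}
\def\sY{{\mathscr Y}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bG{{\mathbf G}}
\def\bM{{\mathbf M}}
\def\bN{{\mathbf N}}
\def\bP{{\mathbf P}}
\def\bQ{{\mathbf Q}}
\def\bT{{\mathbf T}}
\def\bZ{{\mathbf Z}}
\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\id{{\mathbf 1}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Prb}[1]{\Pr\left\{ #1 \right\}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
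\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{Coding for Computing with Decoder Side Information: Only Sums over Finite Rings Always Admit Rates Proportional to the Conditional Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a function of several sources is a sum over a finite ring, up to renaming its values, then separate linear encoders can act as though they were compressing the function itself. This paper proves a converse for every function on finite alphabets and every number of encoders. The optimal sum rate is within a constant factor of the conditional entropy of the function, for all sources and all decoder side information, if and only if the function is such a sum. The sources may range either over the memoryless ones or over all those for which the function and the side information are jointly stationary and ergodic. No structure is imposed on the codes.

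The two cases are separated by a polynomial gap. Let the sources form a Markov chain whose transition probabilities are bounded away from zero, and let the decoder observe the function through a symmetric channel with small error probability $\epsilon$. A ring sum then needs rate $\Theta(\epsilon\log(1/\epsilon))$, and every other function needs rate $\Omega(\sqrt{\epsilon})$. The second bound is a strong converse and holds under unlimited interaction. It covers functions, such as non-Abelian group products, for which cut-set bounds give only $O(\epsilon\log(1/\epsilon))$. Consequences for coding without side information and for multiparty communication complexity are also given.
\end{abstract}

\section{Introduction}

We study which functions allow separate encoders to perform about as well as a single encoder that sees all the data.

\begin{problem}[Source Coding for Computing with Decoder Side Information]\label{prb}
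Let $\cS=\{1,\dots,s\}$, let $\sX=\prod_{t\in\cS}\sX_t$ be a product of finite sets, and let $g:\sX\to\sY$ be onto, with $\abs{\sY}\ge2$. A random process produces data $X^{(i)}=(X_1^{(i)},\dots,X_s^{(i)})\in\sX$ and side information $W^{(i)}$ in a finite alphabet. Put $Y^{(i)}=g(X^{(i)})$. Encoder $t$ maps $X_t^n=[X_t^{(1)},\dots,X_t^{(n)}]$ to one of at most $2^{nR_t}$ messages. From the messages and $W^n$, the decoder must recover $Y^n$ with error probability tending to zero as $n\to\infty$. How small is the infimum $R^*$ of the achievable sum rates $\sum_t R_t$?
\end{problem}

For constant $W$ this is the problem of Huang and Skoglund \cite[Problem 2]{HS13}. Memoryless versions with side information are treated in \cite{OR01,ST11}. If $(Y,W)$ is stationary and ergodic, a single encoder would need exactly the conditional entropy rate $\bar H(Y|W)$.

K\"orner and Marton \cite{KM79} discovered that, for the binary sum, each of two separate encoders can work at the rate of the single one. Krithivasan and Pradhan \cite{KP11} extended the method to Abelian groups. Huang and Skoglund \cite{HS13,HS17} developed it over finite rings and for sources with memory, and called the effect ``implicit collaboration''. Their starting point is a \emph{presentation}
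\begin{align}
g(x_1,\dots,x_s)=h\Big(\sum_{t\in\cS}k_t(x_t)\Big),\qquad k_t:\sX_t\to\fR,\quad h:\fR\to\sY, \label{eq:pres}
\end{align}
over a finite ring $\fR$. Every function has one. However, the encoders pay for the entropy of the inner sum, which may be far larger than that of $g$. The two entropies agree when $h$ is injective on the set of attained sums. We then call the presentation \emph{faithful}, and we call $g$ a \emph{ring sum} if it has a faithful presentation. In \cite{HS13}, non-field rings are shown to outperform fields by means of a function that has a faithful presentation over $\IZ_4$ but over no finite field.

That result compares two schemes. It leaves open whether some other structure, or an unstructured code, could make encoders collaborate for further functions. Earlier classifications concern the opposite extreme. Han and Kobayashi \cite{HK87} determine when nothing beats Slepian--Wolf coding; see \cite{KW15} for sources with memory and \cite{W17} for more encoders. Zamir \cite{Z11} gives a sum-product function on which every code loses, and asks for a broader account of this phenomenon. His source coding converse hands one source to the decoder. Such arguments cannot detect the gap proved below for a non-Abelian group (Example \ref{eg:cut}).

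Our main result, Theorem \ref{thm:char}, is that a bound $R^*\le C\,\bar H(Y|W)$ holds for all sources with stationary ergodic $(Y,W)$ exactly when $g$ is a ring sum. Sufficiency follows from the known linear coding argument. The contribution is necessity, which we prove for every source satisfying the following two conditions.
\begin{enumerate}
\item[(m1)] $\{X^{(i)}\}$ is a Markov chain on $\sX$, not necessarily homogeneous, all of whose transition probabilities are at least $\beta>0$.
\item[(m2)] $W$ is the output of a memoryless symmetric channel with input $Y$. That is, $W^{(i)}=Y^{(i)}$ with probability $1-\epsilon$, and otherwise $W^{(i)}$ is uniform on the other symbols of $\sY$.
\end{enumerate}
Condition (m1) covers all i.i.d.\ sources of full support and the class (c0) of \cite{HS13}. Under these conditions and for small $\epsilon$, a ring sum needs rate of order $\epsilon\log(1/\epsilon)$, whereas any other function needs rate at least of order $\sqrt\epsilon$ (Theorem \ref{thm:gap}). We do not determine the exact order in the second case. Section \ref{sec:without} shows what carries over when there is no side information, and why side information cannot be dropped from the characterization.

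The main tool is an inequality saying that, for a function that is not a ring sum, a certain noise operator can be run backwards on every product set at no cost in norm (Theorem \ref{thm:inverse}). The closest earlier work is that of Bhangale, Khot and Minzer \cite{BKM23}, surveyed with its sequels in \cite{M26}. They identify Abelian embeddings as the cause of high-degree correlations, and they argue by induction on the block length. Their inverse theorems describe correlations bounded away from zero. Codes of positive rate produce exponentially small sets, and our inequality loses nothing as the block length grows. Its proof borrows two ideas from quantum information: operators near the identity are separable \cite{ZHSL98}, and bounds on product vectors tensorize for separable operators \cite{HM13}. The passage from the inequality to a square-root bound follows the polynomial method of Razborov \cite{R03} and of Klauck, \v Spalek and de Wolf \cite{KSW07}. Sherstov \cite{S14} proved a square-root bound for multiparty set disjointness.

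\section{Preliminaries}

\subsection{Some Notation}

We write $\log$ for the binary logarithm, $\id$ for an identity matrix, and $\vec g$ for $g$ applied letter by letter. Hilbert spaces are complex and finite-dimensional, and inner products are linear in the second argument.

For a finite set $\sA$ and a Hilbert space $\cH$, let $L^2(\sA;\cH)$ be the space of maps $\sA\to\cH$ with inner product $\IE_a\ip{f(a)}{f'(a)}$, where $a$ is uniform. If $a$ has law $\nu$ instead, we write $L^2(\nu;\cH)$. A matrix indexed by $\sA$ acts by $(\bB f)(a)=\sum_{a'}\bB(a,a')f(a')$. For $f_t\in L^2(\sX_t^n;\cH_t)$, the map $\bigotimes_t f_t$ on $\sX^n$ sends $(\bx_1,\dots,\bx_s)$ to $\bigotimes_t f_t(\bx_t)$. Hermitian matrices are ordered by positive semidefiniteness. Recall that $0\le\bA\le\bB$ implies $\bA^{\otimes n}\le\bB^{\otimes n}$.

\subsection{Ring Sums and Obstructions}

\begin{definition}
An \emph{obstruction} for $g$ consists of points $a^0,\dots,a^\ell$ and $b^0,\dots,b^\ell$ of $\sX$, with repetitions allowed, such that
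\begin{enumerate}
\item $g(a^0)\ne g(b^0)$, while $g(a^j)=g(b^j)$ for $1\le j\le\ell$; and
\item for each $t\in\cS$, the list $a_t^0,\dots,a_t^\ell$ is a permutation of $b_t^0,\dots,b_t^\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lma:obstruction}
A function is a ring sum if and only if it has no obstruction.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:a}.
\end{IEEEproof}

\begin{example}\label{eg:group}
Let $g$ be the multiplication of a finite group with identity $e$. If $uv\ne vu$, then the lists $(u,v),(v,e),(e,u)$ and $(v,u),(e,v),(u,e)$ form an obstruction. Hence $g$ is a ring sum only if the group is Abelian.
\end{example}

\subsection{Protocols}

\begin{definition}
A \emph{protocol of length $L$} is a partition of $\sY^n\times\prod_t\sX_t^n$ into at most $2^L$ product sets $A_0^m\times A_1^m\times\dots\times A_s^m$, together with an output. On input $(\bw,\bx_1,\dots,\bx_s)$, the output depends only on $\bw$ and on the index $m$ of the set containing the input.
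\end{definition}

Under (m2), a code for Problem \ref{prb} is a protocol of length $n\sum_tR_t$. More generally, let the encoders and the decoder exchange at most $L$ bits in public, in any number of rounds. The inputs leading to a given transcript form a product set, so this is a protocol of length $L$. Random coins can be fixed without lowering the probability of success.

\section{Separable Operators and an Inverse Noise Inequality}\label{sec:inverse}

In this section $g$ is not a ring sum. Fix an obstruction, and put $y_0=g(a^0)$ and $y_1=g(b^0)$. Constants, including those in $O(\cdot)$, depend only on $g$ and this choice.

Let $q$ be the law of $g(X)$ for $X$ uniform on $\sX$. Let $\bT_1$ be the channel on $\sY$ that redraws an input in $\{y_0,y_1\}$ from $q$ conditioned on this pair, and leaves other inputs unchanged. For complex $\zeta$ define
$$\bT_\zeta=(1-\zeta)\id+\zeta\bT_1 .$$
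For $\tau\in[0,1]$, the matrix $\bT_\tau$ is a channel that is reversible with respect to $q$. For $A=A_1\times\dots\times A_s$ with $A_t\subseteq\sX_t^n$, and for $X^n$ uniform, put
$$F_A(\by)=\Prb{X^n\in A\mid \vec g(X^n)=\by}.$$

\begin{theorem}[Inverse Noise Inequality]\label{thm:inverse}
If $g$ is not a ring sum, there is $\rho\in(0,1)$ such that, for all $n$, all product sets $A$ and all complex $\zeta$ with $\abs\zeta\le\rho$,
$$\sum_{\by\in\sY^n}q^n(\by)\abs{(\bT_\zeta^{\otimes n}F_A)(\by)}^2\le1 .$$
\end{theorem}

\begin{remark}
For negative $\zeta$ the norm of $\bT_\zeta^{\otimes n}$ grows exponentially in $n$. The inequality fails for the binary sum of two sources. Indeed, if $A_1$ and $A_2$ are the even-weight code, then $F_A$ has a component of constant size on the parity of all $n$ letters.
\end{remark}

We need three orthogonal projections on functions of $x\in\sX$. Let $\bP$ average over the level sets of $g$. Let $\bM$ do the same after the level sets of $y_0$ and $y_1$ have been merged. Put
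$$\bN=\bP-\bM,\qquad\bQ=\id-\bP .$$
Then $\bM$, $\bN$ and $\bQ$ are mutually orthogonal projections with sum $\id$.

On each $\sX_t$, let $\sim$ be the equivalence relation generated by declaring $x_t\sim x_t'$ whenever $g(x)=g(x')$. Then
\begin{align}
a_t^j\sim b_t^j\qquad\text{for all }t\in\cS\text{ and }0\le j\le\ell. \label{eq:classes}
\end{align}
For $j\ge1$ this is the definition. It follows for $j=0$ because the two lists meet each class equally often. A matrix $\bA$ indexed by $\sX_t$ is called a \emph{block matrix} if $\bA(\xi,\xi')=0$ unless $\xi\sim\xi'$.

\begin{lemma}\label{lma:rigid}
There is a constant $C\ge1$ with the following property. For each $t\in\cS$, let $U_t$ be a random unit vector of $L^2(\sX_t;\cH_t)$, defined on a finite probability space with law $\nu_t$. Let $u_t(\xi)$ denote $U_t(\xi)$ regarded as a single vector of $L^2(\nu_t;\cH_t)$. Put $u=\bigotimes_tu_t$ and
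$$\Delta_0=\norm{\bQ u}^2,\qquad \Delta_t=\IE_{\nu_t}\IE_\xi\big(\norm{U_t(\xi)}-1\big)^2,\qquad \Delta=\Delta_0+\sum_{t\in\cS}\Delta_t .$$
Then
\begin{enumerate}
\item $\norm{\bN u}^2\le C\Delta$; and
\item $\Var_{\nu_t}\ip{U_t}{\bA U_t}\le C\norm{\bA}^2\Delta$ for every Hermitian block matrix $\bA$, where $\norm\bA$ is the operator norm.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $\delta=\sqrt\Delta$. Both $\norm{U_t(\xi)}$ and $\norm{u_t(\xi)}$ are at most $\abs{\sX_t}^{1/2}$. By the triangle inequality in $L^2(\nu_t)$, we have $\norm{u_t(\xi)}=1+O(\delta)$. Hence there are unit vectors $v_t(\xi)=u_t(\xi)+O(\delta)$, and $v=\bigotimes_tv_t$ satisfies $v(x)=u(x)+O(\delta)$.

If $g(x)=g(x')$, then
\begin{align}
u(x)-u(x')=\bQ u(x)-\bQ u(x')=O(\delta). \label{eq:level}
\end{align}
Therefore $\prod_t\abs{\ip{v_t(x_t)}{v_t(x'_t)}}=\abs{\ip{v(x)}{v(x')}}\ge1-O(\delta^2)$. Every factor is at most $1$, so every factor is at least $1-O(\delta^2)$. Unit vectors $p,p'$ satisfy $\min_{\abs\omega=1}\norm{p-\omega p'}^2=2-2\abs{\ip p{p'}}$. Thus $v_t(x_t)$ is within $O(\delta)$ of a multiple of $v_t(x_t')$ by a scalar of modulus one.

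Choose a representative $\bar\xi$ of the class of each $\xi\in\sX_t$. Following a chain of at most $\abs{\sX_t}$ such steps, we find scalars $\chi_t(\xi)$ of modulus one with
\begin{align}
u_t(\xi)=\chi_t(\xi)\,v_t(\bar\xi)+O(\delta). \label{eq:phase}
\end{align}
Consequently $u(x)=\chi(x)v(\bar x)+O(\delta)$, where $\chi(x)=\prod_t\chi_t(x_t)$ and $\bar x=(\bar x_1,\dots,\bar x_s)$.

1) By \eqref{eq:classes}, the points $a^j$ and $b^j$ have the same representative. So \eqref{eq:level} gives $\chi(a^j)=\chi(b^j)+O(\delta)$ for $j\ge1$. The permutation property of the obstruction gives
$$\prod_{j=0}^\ell\chi(a^j)=\prod_{j=0}^\ell\chi(b^j).$$
All factors have modulus one, so $\chi(a^0)=\chi(b^0)+O(\delta)$. It follows that $u(a^0)-u(b^0)=O(\delta)$, and then that $\bP u(a^0)-\bP u(b^0)=O(\delta)$. Every value of $\bN u=\bP u-\bM\bP u$ is this last difference multiplied by a number in $[-1,1]$. This proves 1).

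2) Let $\xi\sim\xi'$ and $\omega=\chi_t(\xi')/\chi_t(\xi)$. Then
$$\ip{U_t(\xi)}{U_t(\xi')}-\omega=\omega\big(\norm{U_t(\xi)}^2-1\big)+\ip{U_t(\xi)}{U_t(\xi')-\omega U_t(\xi)}.$$
Since $\norm{U_t(\xi)}$ is bounded, both terms on the right are $O(\delta)$ in $L^2(\nu_t)$, the first by the definition of $\Delta_t$ and the second by \eqref{eq:phase}. Finally,
$$\ip{U_t}{\bA U_t}=\frac1{\abs{\sX_t}}\sum_{\xi\sim\xi'}\bA(\xi,\xi')\ip{U_t(\xi)}{U_t(\xi')}$$
is within $O(\norm\bA\delta)$ of a constant in $L^2(\nu_t)$. This proves 2).
\end{IEEEproof}

The next lemma passes from one letter to $n$ letters. An exponent slightly larger than $2$ pays for the terms $\Delta_1,\dots,\Delta_s$.

\begin{lemma}\label{lma:tensor}
There are $\gamma,\kappa\in(0,1/2]$ with the following property. Put
$$\bG=\id+\gamma(\kappa\bN-\bQ),\qquad r=1+\gamma,\qquad [f]=\big(\IE_{\bx}\norm{f(\bx)}^{2r}\big)^{1/r}.$$
For all $n\ge0$, all Hilbert spaces $\cH_t$ and all $f_t\in L^2(\sX_t^n;\cH_t)$, the map $f=\bigotimes_tf_t$ satisfies
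\begin{align}
\ip{f}{\bG^{\otimes n}f}\le\prod_{t\in\cS}[f_t]. \label{eq:tensor}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take $C$ from Lemma \ref{lma:rigid} and put $\kappa=1/(8C)$.
\begin{enumerate}
\item Separable decomposition:

The $(x,x')$ entry of $\kappa\bN-\bQ$ vanishes unless $x_t\sim x_t'$ for all $t$. This is clear for $\id$ and $\bP$, and it holds for $\bM$ by \eqref{eq:classes} with $j=0$. Thus $\kappa\bN-\bQ$ lies in the tensor product of the spaces of block matrices. Each of these complex spaces has a basis of Hermitian matrices, and a Hermitian matrix has real coordinates in the product basis. Hence
$$\kappa\bN-\bQ=\IE[\bA_1\otimes\dots\otimes\bA_s]$$
for a random tuple of Hermitian block matrices taking finitely many values.

Choose $\eta>0$ so small that $\gamma:=\eta^s\le1/2$ and that $\eta^2\norm{\bA_t}^2\le1/(32sC)$ always. Let $(\sigma_1,\dots,\sigma_s)$ be independent of the $\bA_t$ and uniform among the sign vectors with product $1$. The product of any non-empty proper subset of these signs has mean zero. Therefore
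\begin{align}
\bG=\IE[\bB_1\otimes\dots\otimes\bB_s],\qquad \bB_t=\id+\eta\sigma_t\bA_t\ge\tfrac12\id . \label{eq:sep}
\end{align}

\item Induction:

For $n=0$, \eqref{eq:tensor} is an equality. Let $n\ge1$, and assume that no $f_t$ is identically zero. Write the argument of $f_t$ as $(\xi,\bx')\in\sX_t\times\sX_t^{n-1}$, and define
$$f_t'(\bx')=\bB_t^{1/2}f_t(\cdot,\bx')\in L^2(\sX_t;\cH_t),\qquad f'=\bigotimes_tf_t'.$$
Apply \eqref{eq:sep} to the first letter and the induction hypothesis to the others. This gives
\begin{align}
\ip f{\bG^{\otimes n}f}=\IE_{\bB}\ip{f'}{\bG^{\otimes(n-1)}f'}\le\IE_{\bB}\prod_t[f_t']. \label{eq:ind}
\end{align}
Put $D_t=(\IE_{\bx'}\norm{f_t(\cdot,\bx')}^{2r})^{1/r}$. Let $\nu_t$ be the probability law proportional to $\norm{f_t(\cdot,\bx')}^{2r}$. On its support let $U_t=f_t(\cdot,\bx')/\norm{f_t(\cdot,\bx')}$. These objects do not depend on the $\bB_t$, and
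$$[f_t']=D_t\big(\IE_{\nu_t}\ip{U_t}{\bB_tU_t}^r\big)^{1/r},\qquad [f_t]=D_t\big(\IE_{\nu_t}\IE_\xi\norm{U_t(\xi)}^{2r}\big)^{1/r}.$$
We use the notation of Lemma \ref{lma:rigid} for these $U_t$.

\item Upper bound on the right side of \eqref{eq:ind}:

For $z\ge0$, concavity of $z^\gamma$ gives $z^r\le z+\gamma z(z-1)$. So a non-negative random variable $V$ of mean one satisfies $(\IE V^r)^{1/r}\le\exp(\gamma\Var V)$.

Fix $\bB_t$. The variable $\ip{U_t}{\bB_tU_t}$ has mean $\ip{u_t}{\bB_tu_t}\ge1/2$. By Lemma \ref{lma:rigid}, its variance is at most $\Delta/(32s)$. Dividing it by its mean, we get
$$[f_t']\le D_t\ip{u_t}{\bB_tu_t}\,e^{\gamma\Delta/(8s)}.$$
By \eqref{eq:sep} and Lemma \ref{lma:rigid},
$$\IE_\bB\prod_t\ip{u_t}{\bB_tu_t}=\ip u{\bG u}=1+\gamma\big(\kappa\norm{\bN u}^2-\Delta_0\big)\le e^{\gamma(\Delta/8-\Delta_0)}.$$
Together these give
\begin{align}
\IE_\bB\prod_t[f_t']\le e^{\gamma(\Delta/4-\Delta_0)}\prod_tD_t\le\prod_{t\in\cS}D_t\,e^{\gamma\Delta_t/4}. \label{eq:upper}
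\end{align}

\item Lower bound on $[f_t]$:

For $z\ge0$ we have $z^r\ge z+\gamma z\ln z\ge z+2\gamma(z-\sqrt z)$. Take $z=\norm{U_t(\xi)}^2$, which has mean one. Then $2\IE(z-\sqrt z)=\IE(\sqrt z-1)^2=\Delta_t\le2$. Since $\gamma\Delta_t\le1$ and $r\le2$,
\begin{align}
[f_t]\ge D_t(1+\gamma\Delta_t)^{1/r}\ge D_t\,e^{\gamma\Delta_t/4}. \label{eq:lower}
\end{align}
\end{enumerate}
Now \eqref{eq:tensor} follows from \eqref{eq:ind}, \eqref{eq:upper} and \eqref{eq:lower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:inverse}]
Put $\rho=\sqrt{1+\gamma\kappa}-1$. Let $f_t$ be the indicator of $A_t$, so that $[f_t]\le1$. Then
$$(\bT_\zeta^{\otimes n}F_A)\circ\vec g=\big(\bM+(1-\zeta)\bN\big)^{\otimes n}f .$$
The squared norm of this function is $\ip f{(\bM+\abs{1-\zeta}^2\bN)^{\otimes n}f}$. For $\abs\zeta\le\rho$,
$$0\le\bM+\abs{1-\zeta}^2\bN\le\bM+(1+\gamma\kappa)\bN+(1-\gamma)\bQ=\bG .$$
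Lemma \ref{lma:tensor} completes the proof.
\end{IEEEproof}

\section{Achievability Theorem for Ring Sums}

The argument of this section is the random linear coding of \cite{KM79,HS13}. We include it in the form that we need.

\begin{lemma}\label{lma:list}
Let $\fR$ be a non-zero finite ring. Let $\bZ\in\fR^n$ and $\cL\subseteq\fR^n$ be jointly random, with $\abs\cL\le K$. For each $k$ there is a $k\times n$ matrix $\bA$ over $\fR$ such that $\bZ$ can be recovered from $(\bA\bZ,\cL)$ with error probability at most $\Prb{\bZ\notin\cL}+K2^{-k}$.
\end{lemma}

\begin{IEEEproof}
Draw $\bA$ uniformly. For a non-zero vector $\mathbf d$, the entries of $\bA\mathbf d$ are independent and uniform on a non-zero left ideal. Hence $\Prb{\bA\mathbf d=0}\le2^{-k}$. Take a union bound over $\cL\setminus\{\bZ\}$, and fix a matrix that is no worse than the average.
\end{IEEEproof}

\begin{theorem}\label{thm:ach}
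Let $g$ have a faithful presentation over $\fR$.
\begin{enumerate}
\item If $(Y,W)$ is stationary and ergodic, then $R^*\le s\log\abs\fR\cdot\bar H(Y|W)$.
\item Under (m2), for any data process, $R^*=O(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Identify $\sY$ with the set of attained sums in $\fR$. Encoder $t$ sends $\bA\vec k_t(X_t^n)$, and the decoder adds the messages to obtain $\bA Y^n$.

1) Fix $\eta>0$. Let $\cL$ consist of the sequences whose conditional probability given $W^n$ is at least $2^{-n(\bar H(Y|W)+\eta)}$. By the Shannon--McMillan theorem, $Y^n\in\cL$ with probability tending to one. Apply Lemma \ref{lma:list} with $k=\lceil n(\bar H(Y|W)+2\eta)\rceil$.

2) The decoder also knows $\bA(Y^n-W^n)$. Apply Lemma \ref{lma:list} to $Y^n-W^n$ and the list of vectors with at most $2\epsilon n$ non-zero entries. This list has size $2^{O(n\epsilon\log(1/\epsilon))}$.
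\end{IEEEproof}

\section{Converse Theorem and Characterization of Ring Sums}\label{sec:converse}

We prove the converse for the easier task of finding the \emph{error set} $\{i\le n:W^{(i)}\ne Y^{(i)}\}$.

\begin{theorem}\label{thm:converse}
Suppose that $g$ is not a ring sum, and let $\rho$ be as in Theorem \ref{thm:inverse}. Assume (m1) and (m2), with $0<\epsilon\le\rho/16$ and $n\ge2$. Every protocol of length $L$ outputs the error set with probability at most
$$\exp\left(2L\sqrt{\frac\epsilon\rho}-\frac{\beta^2\epsilon n}{12\abs\sX^3}\right).$$
\end{theorem}

The proof uses a case of the classical two-constants theorem, derived in Appendix \ref{app:b}.

\begin{lemma}\label{lma:two}
Let $0<\epsilon\le\rho/16$ and $a,b\ge0$. Let $\Phi$ be a polynomial with $\abs\Phi\le e^a$ on the disc $\abs\zeta\le\rho$ and $\abs\Phi\le e^{-b}$ on the interval $[\epsilon,\rho]$. Then $\abs{\Phi(0)}\le\exp(2a\sqrt{\epsilon/\rho}-b/2)$.
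\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
In steps 1)--3) we treat a reference source, whose pairs $(X^{(i)},W^{(i)})$ are i.i.d.\ with law
$$\mu_\epsilon(x,w)=\bT_\epsilon(g(x),w)/\abs\sX .$$
Step 4) reduces the theorem to this case.
\begin{enumerate}
\item A polynomial:

Let a protocol of length $L$ succeed on the reference source with probability $p$. Let $\hat\by=\hat\by(m,\bw)$ be obtained from $\bw$ by exchanging $y_0$ and $y_1$ at the reported positions. The channel $\bT_\epsilon$ makes no other kind of error, so $\hat\by=Y^n$ whenever the protocol succeeds. Write $F_m=F_{A_1^m\times\dots\times A_s^m}$ and $\pi(\by,\bw)=q^n(\by)\bT_\epsilon^{\otimes n}(\by,\bw)$. Define
$$\Phi(\zeta)=\sum_m\ \sum_{\bw\in A_0^m}\pi\big(\hat\by(m,\bw),\bw\big)\,\big(\bT_\zeta^{\otimes n}F_m\big)\big(\hat\by(m,\bw)\big).$$
Since $X^n\to Y^n\to W^n$ is a Markov chain, $\Phi(0)=\Prb{\hat\by=Y^n}\ge p$.

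\item Bound on the disc:

For $\abs\zeta\le\rho$, the Cauchy--Schwarz inequality and Theorem \ref{thm:inverse} give
$$\abs{\Phi(\zeta)}\le\sum_m\sum_{\by,\bw}\pi(\by,\bw)\abs{(\bT_\zeta^{\otimes n}F_m)(\by)}=\sum_m\sum_\by q^n(\by)\abs{(\bT_\zeta^{\otimes n}F_m)(\by)}\le2^L .$$

\item Bound on the interval:

Let $\tau\in[\epsilon,1]$. Draw $X^n$ uniformly. Pass $\vec g(X^n)$ through $\bT_\tau^{\otimes n}$ to obtain $V^n$, and pass $V^n$ through $\bT_\epsilon^{\otimes n}$ to obtain $W^n$. The pair $(V^n,W^n)$ has law $\pi$. By reversibility,
$$\Prb{X^n\in A_1^m\times\dots\times A_s^m\mid V^n=\by}=(\bT_\tau^{\otimes n}F_m)(\by).$$
Hence $\Phi(\tau)$ is the probability that $\hat\by=V^n$ when the protocol is run on $(W^n,X^n)$.

For a single letter, the events $(X,V,W)=(a^0,y_0,y_1)$ and $(X,V,W)=(a^0,y_1,y_1)$ have probabilities
$$\frac{\bT_\tau(y_0,y_0)\bT_\epsilon(y_0,y_1)}{\abs\sX}\qquad\text{and}\qquad\frac{\bT_\tau(y_0,y_1)\bT_\epsilon(y_1,y_1)}{\abs\sX}.$$
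Every entry of $\bT_1$ on $\{y_0,y_1\}$ is at least $1/\abs\sX$, so both probabilities are at least $\epsilon/\abs\sX^3$. Any guess of $V$ from $(X,W)$ is wrong on one of the two events. The letters are independent, so the best guess of $V^n$ is made letter by letter. Therefore
$$0\le\Phi(\tau)\le\exp\big(-\epsilon n/\abs\sX^3\big).$$
With $\lambda=\epsilon/(2\abs\sX^3)$, Lemma \ref{lma:two} now yields
\begin{align}
p\le\exp\big(2L\sqrt{\epsilon/\rho}-\lambda n\big). \label{eq:reference}
\end{align}
This bound also holds trivially for $n=0$.

\item Sources with memory:

Assume (m1) and (m2), and condition on the pairs $(X^{(i)},W^{(i)})$ with odd $i\le n$. The pairs with even $i$ are then independent. Each even-indexed $X^{(i)}$ takes every value with conditional probability at least $\beta^2$. Indeed, for $i<n$ this probability is a product of two transition probabilities divided by a number at most one, and for $i=n$ it is a single transition probability.

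The transition matrix of the channel in (m2) is entrywise at least $\bT_\epsilon/\abs\sX$. The conditional law of each even pair is therefore of the form $\beta^2\mu_\epsilon+(1-\beta^2)\mu_i'$, with $\mu_i'$ a probability law. Generate these pairs by first choosing a mixture component for each, and let $J$ be the set of indices at which $\mu_\epsilon$ is chosen.

Condition on $J$ and on all pairs outside $J$. What remains is the reference source of length $\abs J$. The protocol restricts to a protocol of length $L$ for it, because sections of product sets are product sets. By \eqref{eq:reference}, the overall success probability is at most $\exp(2L\sqrt{\epsilon/\rho})\,\IE e^{-\lambda\abs J}$. Since $1-e^{-\lambda}\ge\lambda/2$ and $\lfloor n/2\rfloor\ge n/3$,
$$\IE e^{-\lambda\abs J}=\big(1-\beta^2(1-e^{-\lambda})\big)^{\lfloor n/2\rfloor}\le e^{-\beta^2\lambda n/6}.$$
\end{enumerate}
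This is the stated bound.
\end{IEEEproof}

\begin{theorem}[Gap Theorem]\label{thm:gap}
Fix $g$ and $\beta$, and assume (m1) and (m2) in Problem \ref{prb}.
\begin{enumerate}
\item If $g$ is a ring sum, then $R^*=\Theta(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$.
\item Otherwise, for $0<\epsilon\le\rho/16$,
$$R^*\ge\frac{\beta^2\sqrt\rho}{24\abs\sX^3}\,\sqrt\epsilon .$$
At any fixed sum rate below this bound, the probability of correct decoding tends to zero exponentially, even if all terminals may interact.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A decoder that knows $Y^n$ knows the error set, so 2) follows from Theorem \ref{thm:converse}. The upper bound in 1) is Theorem \ref{thm:ach}.

For the lower bound in 1), condition on the odd letters as in step 4) above. At an even index, every value of $W^{(i)}$ has probability at least $\beta^2(1-\epsilon)$. On the event $Y^{(i)}\ne W^{(i)}$, which has probability $\epsilon$, the posterior probability of $Y^{(i)}$ is therefore at most $\epsilon/(\beta^2(1-\epsilon))$. Hence
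$$H(Y^n|W^n)\ge\lfloor n/2\rfloor\,\epsilon\log\frac{\beta^2(1-\epsilon)}\epsilon ,$$
and Fano's inequality completes the proof.
\end{IEEEproof}

\begin{theorem}[Characterization]\label{thm:char}
For any $s$ and any $g$ in Problem \ref{prb}, the following are equivalent.
\begin{enumerate}
\item $g$ is a ring sum.
\item There is $C$ such that $R^*\le C\,\bar H(Y|W)$ for every process $(X,W)$ for which $(Y,W)$ is stationary and ergodic.
\item There are $C$ and $\alpha>1/2$ such that $R^*\le C\,H(Y|W)^\alpha$ for every i.i.d.\ process $(X,W)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:ach} shows that 1) implies 2), and 2) implies 3) with $\alpha=1$. Suppose that 1) fails. Let $X$ be i.i.d.\ and uniform, and let $W$ satisfy (m2). Then $H(Y|W)=O(\epsilon\log(1/\epsilon))$, while $R^*=\Omega(\sqrt\epsilon)$ by Theorem \ref{thm:gap}. Letting $\epsilon\to0$ shows that 3) fails.
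\end{IEEEproof}

\begin{remark}
Rings cannot be replaced by fields in Theorem \ref{thm:char}. The function $x_1+2x_2+3x_3$ from $\{0,1\}^3$ to $\IZ_4$ is a ring sum, but it has no faithful presentation over any finite field \cite[Appendix C]{HS13}. Passing from fields to rings thus enlarges the class of functions for which 2) is attained, and no further change of code can enlarge it again.
\end{remark}

\begin{example}\label{eg:cut}
Let $g(x_1,x_2)=x_1x_2$ in a finite non-Abelian group, and assume (m1) and (m2). If any two of the three terminals are merged, rate $O(\epsilon\log(1/\epsilon))$ suffices. Merged encoders can compress $Y^n$ directly. A decoder that knows one source can solve $x_1x_2=w$ to obtain a copy of the other with error probability $\epsilon$. So no cut-set bound exceeds this order. Nevertheless $R^*=\Omega(\sqrt\epsilon)$, by Example \ref{eg:group} and Theorem \ref{thm:gap}.
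\end{example}

\section{Coding without Side Information}\label{sec:without}

Theorem \ref{thm:converse} allows the holder of $W^n$ to be one more encoder. This gives a dichotomy within the setting of \cite{HS13}.

\begin{corollary}\label{crl:check}
Assume (m1) and (m2). Let $s+1$ separate encoders observe $W,X_1,\dots,X_s$. Let a decoder without side information compute the binary function that indicates whether $w\ne g(x_1,\dots,x_s)$. The values of this function are i.i.d.\ with entropy $\Theta(\epsilon\log(1/\epsilon))$. As $\epsilon\to0$, the optimal sum rate is $\Theta(\epsilon\log(1/\epsilon))$ if $g$ is a ring sum, and $\Omega(\sqrt\epsilon)$ otherwise.
\end{corollary}

\begin{IEEEproof}
For a ring sum, use the scheme in part 2) of Theorem \ref{thm:ach} and let the new encoder send $\bA W^n$. The entropy of the function is a matching lower bound. For other $g$, apply Theorem \ref{thm:converse}.
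\end{IEEEproof}

The same method applies to a single decision on worst-case inputs.

\begin{corollary}\label{crl:cc}
Fix $g$. Let $s+1$ parties hold $\bw,\bx_1,\dots,\bx_s$, each of length $n$, and communicate in public using shared random coins. Deciding whether $\bw=\vec g(\bx_1,\dots,\bx_s)$, with error probability at most $1/3$ on every input, takes $O(1)$ bits if $g$ is a ring sum and $\Omega(\sqrt n)$ bits otherwise.
\end{corollary}

\begin{IEEEproof}
For a ring sum, the parties test whether a shared random matrix with two rows annihilates $\sum_t\vec k_t(\bx_t)-\bw$.

Otherwise, suppose that $L$ bits suffice, including the answer. Let $\Phi(\zeta)$ be the average over the coins of
$$\sum_{m\text{ accepting}}\ \sum_{\bw\in A_0^m}q^n(\bw)(\bT_\zeta^{\otimes n}F_m)(\bw).$$
Theorem \ref{thm:inverse} gives $\abs{\Phi(\zeta)}\le2^L$ for $\abs\zeta\le\rho$. For $\tau\in[0,1]$, the value $\Phi(\tau)$ is the acceptance probability when the letters are i.i.d.\ with law $\mu_\tau$. In particular $\Phi(0)\ge2/3$. For $\tau\ge\epsilon:=2\abs\sX^2/n$,
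$$\Phi(\tau)\le\tfrac13+\big(1-\tau/\abs\sX^2\big)^n\le\tfrac12 .$$
For large $n$, Lemma \ref{lma:two} applied to $2\Phi$ with $b=0$ gives $\ln(4/3)\le2(L+1)\sqrt{\epsilon/\rho}$.
\end{IEEEproof}

For some functions, long memory creates a polynomial gap with neither side information nor an extra encoder. The following proof adapts the lower bound for the generalized addressing function in \cite{BGKL03}.

\begin{proposition}\label{prop:memory}
Let $s=2$ and let $W$ be constant. Suppose that there are maps $\xi:\{0,1\}^2\to\sX_1$ and $\xi':\{0,1\}^2\to\sX_2$ such that
$$g\big(\xi(u,0),\xi'(v,0)\big)=g\big(\xi(u,1),\xi'(v,1)\big)\iff(u,v)\ne(1,1).$$
Then for each $k\ge2$ there is a stationary ergodic source with $\bar H(Y)\le(1+2\log k)/k^2$ and $R^*\ge1/k$.
\end{proposition}

\begin{IEEEproof}
Index the positions of a block of length $k^2$ by $\IZ_k^2$. Draw uniform indices $I,J\in\IZ_k$ and fair bits $c(i,j)$, all independently. At position $(i,j)$ put $X_1=\xi(1_{i=I},c(i,j))$ and $X_2=\xi'(1_{j=J},c(i,j))$. The output block is determined by $(I,J,c(I,J))$. Concatenate independent blocks and apply a uniformly random time shift modulo $k^2$. The result is stationary and ergodic, and it satisfies the entropy bound.

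Codes with vanishing error still have vanishing error conditionally on shift zero. Let $n$ be a multiple of $k^2$. For $d\in\IZ_k$, let $M_1^d$ be the message of encoder 1 when every $I$ is replaced by $I+d$. Define $M_2^d$ likewise with $J$. Each pair of replacements preserves the law of the source. So, with probability tending to one, all $k^2$ pairs $(M_1^d,M_2^{d'})$ are decoded correctly, and they reveal $c(I+d,J+d')$ in every block. Thus $2k$ messages and the indices determine $n$ fair bits that are independent of the indices. Fano's inequality gives $k(R_1+R_2)\ge1$.
\end{IEEEproof}

\begin{remark}
The hypothesis says that $g$ violates the quadrangle criterion. Every Latin square that is not a group table, up to relabeling rows, columns and symbols, violates it \cite[Ch.~1]{DK74}.
\end{remark}

Memory cannot replace side information in general, as the last example shows.

\begin{example}\label{eg:local}
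Let $g$ be defined on $\{1,2,3\}^2$ by $g(1,2)=g(2,1)$ and $g(1,3)=g(3,1)$, with no other coincidences. The lists $(2,3),(1,2),(3,1)$ and $(3,2),(2,1),(1,3)$ form an obstruction. Yet $R^*=O(\bar H(Y))$ whenever $W$ is constant and $Y$ is stationary and ergodic.

To see this, let $\cL$ be a typical set for $Y^n$. Encoder 1 picks $\mathbf a\in\sX^n$ with first coordinates $X_1^n$ and with $\vec g(\mathbf a)\in\cL$. Encoder 2 picks $\mathbf b\in\sX^n$ with second coordinates $X_2^n$ and with $\vec g(\mathbf b)\in\cL$. Both choices exist if $Y^n\in\cL$. The encoders send $\vec g(\mathbf a)$ and $\vec g(\mathbf b)$. Let $d_i\in\IZ_3^{9}$ be the indicator vector of $a_i$ minus that of $b_i$. If $d_i=0$, then $Y^{(i)}=g(a_i)$. Otherwise $d_i$ reveals $X^{(i)}$. So it is enough to decode $\mathbf d$.

In the table of $g$, no value is repeated within a row or column. Two distinct values share at most one row and at most one column. Hence the triple $(Y^{(i)},g(a_i),g(b_i))$ determines $d_i$: if its entries agree then $d_i=0$, and otherwise they determine $X^{(i)}$, $a_i$ and $b_i$. The decoder therefore has a list of at most $\abs\cL$ candidates for $\mathbf d$, and Lemma \ref{lma:list} applies.
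\end{example}

\section{Conclusions}

With decoder side information, the functions that can always be computed at a rate proportional to their conditional entropy are exactly the sums over finite rings. For these functions, ring linear coding is optimal up to a constant factor. For every other function, no code and no amount of interaction brings the rate below order $\sqrt\epsilon$ under (m1) and (m2).

Two questions are left open. The first is whether, for every function that is not a ring sum, the rate in Theorem \ref{thm:gap} stays bounded away from zero as $\epsilon\to0$. The second is to characterize the functions with $R^*=O(\bar H(Y))$ for all stationary ergodic sources when there is no side information. Proposition \ref{prop:memory} gives a necessary condition for two encoders, and Example \ref{eg:local} shows that this class is strictly larger than the class of ring sums.

\appendices

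\section{Proof of Lemma \ref{lma:obstruction}}\label{app:a}

Suppose that \eqref{eq:pres} is faithful, and write $k(x)=\sum_tk_t(x_t)$. An obstruction would give $k(a^j)=k(b^j)$ for $j\ge1$, and also $\sum_{j\ge0}k(a^j)=\sum_{j\ge0}k(b^j)$. Then $k(a^0)=k(b^0)$, contradicting $g(a^0)\ne g(b^0)$.

Conversely, suppose that there is no obstruction. Let $\Lambda$ be the free Abelian group with basis $\{e_{t,\xi}:t\in\cS,\ \xi\in\sX_t\}$, and put $e(x)=\sum_te_{t,x_t}$. Let $\Lambda_0$ be generated by the differences $e(b)-e(a)$ with $g(a)=g(b)$. This generating set is closed under negation. So if $e(a^0)-e(b^0)\in\Lambda_0$, we can write
$$e(a^0)-e(b^0)=\sum_{j=1}^\ell\big(e(b^j)-e(a^j)\big),\qquad g(a^j)=g(b^j).$$
This is an obstruction unless $g(a^0)=g(b^0)$. Hence $e(x)$ and $e(x')$ agree in $\Gamma=\Lambda/\Lambda_0$ exactly when $g(x)=g(x')$.

The group $\Gamma$ is a finite direct sum of cyclic groups. Reduce each infinite summand modulo an integer so large that the finitely many distinct images of the $e(x)$ remain distinct. The result is the additive group of a ring $\fR=\prod_i\IZ_{m_i}$. Letting $k_t(\xi)$ be the image of $e_{t,\xi}$ gives a faithful presentation.

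\section{Proof of Lemma \ref{lma:two}}\label{app:b}

Put $\rho_0=\sqrt{\rho/2}$, and consider $\Psi(z)=\Phi(\epsilon-z^2)$ on the half-disc $\{\abs z<\rho_0,\ \mathrm{Re}\,z>0\}$. On the vertical diameter, $\epsilon-z^2\in[\epsilon,\rho]$, so $\abs\Psi\le e^{-b}$. On the circular arc, $\abs{\epsilon-z^2}\le\rho$, so $\abs\Psi\le e^a$.

The function $\omega(z)=\frac4\pi\,\mathrm{Re}\arctan(z/\rho_0)$ is bounded and harmonic on the half-disc. It equals $0$ on the open diameter and $1$ on the open arc. Thus
$$\ln\abs\Psi-a\omega+b(1-\omega)$$
is subharmonic and bounded above, and its boundary values are at most zero except possibly at the two corners. By the maximum principle, which permits finitely many exceptional boundary points \cite[Sec.~3.6]{Ra95}, it is at most zero throughout. Evaluate it at $z=\sqrt\epsilon$. There $\Psi=\Phi(0)$ and
$$\omega\le\frac4\pi\sqrt{\frac{2\epsilon}\rho}\le2\sqrt{\frac\epsilon\rho}\le\frac12 ,$$
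which gives the lemma.

\end{document}
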